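\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rss}{RSS}
\DeclareMathOperator{\ic}{IC}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kn}[1]{\|#1\|_{\otimes}}
\newcommand{\dn}[1]{\bigl\|#1\bigr\|_{\otimes}^{*}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{conjecture}{Conjecture}
\newtheorem{remark}{Remark}

\title{\textbf{Tensor Autoregression under Arbitrary Cross-Sectional Dependence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entries of an economic or financial tensor time series are often strongly correlated, while the high dimensional theory of tensor autoregression relies on well conditioned covariance matrices. We study the multi-linear autoregressive model for $d_1\times\cdots\times d_K$ tensors with no condition on the innovation covariance. Our main result is that, when the coefficients are bounded in spectral norm, a semidefinite program forecasts asymptotically as well as the true model once the length of the series exceeds $\max_k d_k$ by logarithmic factors. This holds for any number of modes and terms, and no estimator can succeed with a length of smaller order than $\max_k d_k$. The existing projection method needs a length of at least $d_1\cdots d_K$. We also determine, for every spectrum of the innovation covariance, the minimax forecasting rate and the smallest order of penalty for which the information criterion is consistent. Under a conjecture about planted product vectors, a polynomial time method can neither dispense with the norm bound nor attain the minimax rate.
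\end{abstract}

\section{Introduction}

Portfolio returns sorted by several characteristics, or traffic counts indexed by origin, destination and hour, form a tensor at each time point. The tensor autoregressive model (TenAR) of \cite{LX} describes such a series through one coefficient matrix per mode. For a tensor with $d=d_1\cdots d_K$ entries, it replaces the $d^2$ coefficients of a vector autoregression (VAR) by a multiple of $d_1^2+\cdots+d_K^2$. The reduction should make it possible to forecast series that are too short for a VAR. In these applications the entries also move together, sometimes so strongly that a few directions carry most of the variance. Accordingly, the model was formulated with an arbitrary nonsingular innovation covariance $\Sigma$. We ask how long the series must be at this level of generality, and whether the forecast can then be computed.

Multi-linear models for dependent arrays go back to \cite{Hoff} and \cite{CXY}. For a series of length $T$, \cite{LX} gave convergence rates and selection consistency when $d\log d/T\to0$, treating the extreme eigenvalues of the covariance as constants. Their alternating algorithm starts from a projection of the unrestricted VAR estimator, which requires $T\ge d$. \cite{CT} analyzed a projection estimator for matrix regression. Shorter series can be handled under sparsity or low rank conditions \citep{BM,WZL,XSKM}, but the bounds depend on the conditioning of the process. For example, \cite{XSKM} assume a separable $\Sigma$, a bound on the spectral norm of the covariance, and restricted strong convexity. Bounds free of condition numbers are known for estimating an exactly separable covariance \citep{FORW,HC}. Strong dependence is otherwise usually treated by specifying a factor model \citep{CYZ}.

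In this paper we show that the relevant length is $d_*=\max_k d_k$. We introduce a convex estimator, computable in polynomial time, whose mean squared forecast error exceeds the optimal one by a fraction of order at most
\[
K\log d\,\sqrt{d_*/T}.
\]
The bound holds for every $\Sigma$, including singular ones. It requires stability and a bound on the sum of the spectral norms of the autoregressive terms. It does not require sparsity, low rank, identifiability, an initial value or knowledge of the number of terms. No estimator is consistent on this class when $T=O(d_*)$. For modes of equal size, the required length therefore drops from $d$ to $d^{1/K}$, up to logarithms.

Such a result is not suggested by the theory of tensor regression. Each equation of a TenAR model is a regression with a low rank coefficient tensor, for which efficient methods are believed to need about $\sqrt d$ observations even under an isotropic design \citep{LZ}. Our estimator uses all the equations together. For each division of the modes into an initial and a final group, as in the tensor train format \citep{Os}, it imposes the semidefinite constraint that \cite{NRV} used for the noncommutative Grothendieck inequality. The main step is to decompose the noise into pieces, each of which is controlled by one division. The decomposition at a single division is in the spirit of \cite{PS} and \cite{HM}. To pass from one division to the next we use an operator form of strong subadditivity due to \cite{LKH}.

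We complement this result in three ways. First, with a fixed number of terms, the minimax excess forecast error is of order $d_*\Lambda/T$, where $\Lambda$ is the sum of the $d_*$ largest eigenvalues of $\Sigma$. It is attained by the least squares estimator (LSE). Second, the same quantity determines the penalty needed for model selection. Third, under an explicit hardness conjecture, no polynomial time estimator substantially improves on the unrestricted VAR in the worst case once the norm bound is removed. Only this last result is conditional.

Section~\ref{sec:model} describes the model and Section~\ref{sec:est} the estimator. Section~\ref{sec:rates} contains the upper and lower bounds, and Section~\ref{sec:select} treats model selection. The proofs are in the Appendix.

\section{Autoregressive Models with Unrestricted Covariance}\label{sec:model}

\subsection{Basics about tensors}

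Let $K\ge2$ and $d_k\ge2$. We identify a tensor with the vector $x\in\R^d$ of its entries in lexicographic order. Multiplying mode $k$ by $A_k$ for every $k$ then corresponds to the matrix $A_1\otimes\cdots\otimes A_K$.

For $1\le j\le K-1$, the \emph{cut} $j$ separates the first $j$ modes from the others. Put $D_j=d_1\cdots d_j$ and $\bar D_j=d/D_j$. At cut $j$, a vector $u\in\R^d$ is reshaped into a $D_j\times\bar D_j$ matrix, denoted by the capital letter $U$. The vector $(P\otimes Q)u$ is reshaped into $PUQ'$.

\textbf{Notations.} We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_s$ for the Euclidean, Frobenius and spectral norms, $\langle M,N\rangle=\tr(M'N)$, and $\preceq$ for the semidefinite order. The eigenvalues of $\Sigma$ are $\lambda_1\ge\cdots\ge\lambda_d$, and $\Lambda=\lambda_1+\cdots+\lambda_{d_*}$. The positive constants $c$ and $C$ may change from line to line.

\subsection{The model and the forecast error}

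The TenAR($p$) model with K-ranks $R_1,\ldots,R_p$ is
\begin{equation}\label{eq:model}
x_t=\sum_{i=1}^p\Phi^{(i)}x_{t-i}+e_t,\qquad
\Phi^{(i)}=\sum_{r=1}^{R_i}A_1^{(ir)}\otimes\cdots\otimes A_K^{(ir)},
\end{equation}
where $e_t$ is a white noise with covariance $\Sigma$. We observe $x_{1-p},\ldots,x_T$ from the causal stationary solution. Our main theorem also allows \eqref{eq:model} to be misspecified, and uses only the following assumption.

\begin{assumption}\label{as:linear}
$x_t=\sum_{h\ge0}\Psi_he_{t-h}$ with $\psi:=\sum_h\|\Psi_h\|_s<\infty$, and $e_t=\Sigma^{1/2}\xi_t$. The entries of all the $\xi_t$ are independent, with mean zero, variance one and uniformly bounded sub-Gaussian norms. The matrix $\Sigma\ne0$ is positive semidefinite and otherwise arbitrary.
\end{assumption}

Write $z_t=(x_{t-1}',\ldots,x_{t-p}')'$ and $\Gamma=\mathrm{Cov}(z_t)$. For a $d\times pd$ matrix $\bar\Phi=(\bar\Phi^{(1)},\ldots,\bar\Phi^{(p)})$, define
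\[
L(\bar\Phi)=\E\|x_t-\bar\Phi z_t\|^2,\qquad \rss(\bar\Phi)=\sum_{t=1}^T\|x_t-\bar\Phi z_t\|^2 .
\]
For an estimator $\hat\Phi$, the random variable $L(\hat\Phi)$ is its mean squared forecast error on an independent copy of the series. Under \eqref{eq:model},
\[
L(\Phi)=\tr\Sigma,\qquad L(\hat\Phi)-L(\Phi)=\|\hat\Phi-\Phi\|_\Gamma^2,\qquad\text{where }\|\Delta\|_\Gamma^2=\tr(\Delta\Gamma\Delta').
\]
We call the forecasts \emph{consistent} if $\|\hat\Phi-\Phi\|_\Gamma^2/\tr\Sigma\to0$ in probability. An estimator may be any $d\times pd$ matrix computed from the data, and need not have the form \eqref{eq:model}.

The size of the coefficients is measured by the condition
\begin{equation}\label{eq:bound}
\sum_{i=1}^p\sum_{r=1}^{R_i}\prod_{k=1}^K\|A_k^{(ir)}\|_s\le B .
\end{equation}
For the one-term TenAR(1) model, this says that $\|\Phi\|_s\le B$. If $B<1$, the model is causal and $\psi\le1/(1-B)$.

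\section{Estimation}\label{sec:est}

\subsection{A semidefinite norm for multi-linear coefficients}

For a $d\times d$ matrix $M$, let $\|M\|_{(j)}$ be the smallest $b$ for which there is a finite representation $M=\sum_lP_l\otimes Q_l$, with $P_l\in\R^{D_j\times D_j}$ and $Q_l\in\R^{\bar D_j\times\bar D_j}$, such that
\begin{equation}\label{eq:four}
\sum_lP_lP_l'\preceq bI,\quad\sum_lP_l'P_l\preceq bI,\quad\sum_lQ_lQ_l'\preceq bI,\quad\sum_lQ_l'Q_l\preceq bI .
\end{equation}
These are the constraints of \cite{NRV}. We combine all the cuts by setting
\[
\kn{M}=\max_{1\le j\le K-1}\|M\|_{(j)},\qquad \dn{G}=\sup\{\langle G,M\rangle:\kn M\le1\}.
\]

\begin{proposition}\label{prop:norm}
The function $\kn\cdot$ is a norm with the following properties.
\begin{enumerate}
\item[(i)] $\|M\|_s\le\kn M=\kn{M'}$ and $\kn{MN}\le\kn M\kn N$.
\item[(ii)] $\kn{A_1\otimes\cdots\otimes A_K}=\prod_k\|A_k\|_s$.
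\item[(iii)] The set $\{(M,b):\kn M\le b\}$ is the projection of a set defined by linear equations and $O(K)$ linear matrix inequalities of order at most $d^2$.
\end{enumerate}
\end{proposition}

\subsection{Constrained least squares}

Our estimator is
\begin{equation}\label{eq:sdp}
\hat\Phi\in\arg\min_{\bar\Phi\in\mathcal C_B}\rss(\bar\Phi),\qquad
\mathcal C_B=\Bigl\{\bar\Phi:\sum_{i=1}^p\kn{\bar\Phi^{(i)}}\le B\Bigr\}.
\end{equation}
By Proposition~\ref{prop:norm}, the convex set $\mathcal C_B$ contains every TenAR($p$) coefficient satisfying \eqref{eq:bound}, whatever its K-ranks. Moreover, \eqref{eq:sdp} is a semidefinite program. It can be solved in time polynomial in $d$, $p$, $T$ and the number of digits required. If $\rss/T$ is minimized only approximately, the optimization error is added to the bound below.

\section{Convergence Rates}\label{sec:rates}

\subsection{Rates for the semidefinite estimator}

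Let $\gamma=\min_j\max(D_j/\bar D_j,\bar D_j/D_j)$ measure the imbalance of the most even cut, and define
\begin{equation}\label{eq:nu}
\nu=\min\Bigl\{d_*,\ \min_{0\le r<d}\Bigl(r+\gamma\,\frac{d\lambda_{r+1}}{\tr\Sigma}\Bigr)\Bigr\}.
\end{equation}
Then $1\le\nu\le d_*$ for every $\Sigma$. The following is our main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:linear}, for all $T\ge1$ and $B>0$, the estimator \eqref{eq:sdp} satisfies
\[
\E L(\hat\Phi)-\min_{\bar\Phi\in\mathcal C_B}L(\bar\Phi)\le C\,p^2(1+B)^2\psi^2\,\tr\Sigma\cdot K\log d\,\sqrt{\frac{\nu}{T}},
\]
where $C$ depends only on the sub-Gaussian bound. Under \eqref{eq:model} and \eqref{eq:bound}, the left side equals $\E\|\hat\Phi-\Phi\|_\Gamma^2$.
\end{theorem}

Thus, for bounded $p$, $B$ and $\psi$, the forecasts are consistent uniformly in $\Sigma$ when $T/(K^2d_*\log^2d)\to\infty$. The number of modes and the K-ranks may grow.

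\begin{remark}
The same estimator adapts to more favorable covariances. Suppose that $\gamma$ is bounded, as it is for square matrices, and that $\lambda_{r+1}=O(\tr\Sigma/d)$. This describes $r$ common factors of arbitrary strength with arbitrary loadings. Then consistency holds as soon as $T/\{K^2(r+1)\log^2d\}\to\infty$. Neither the factors nor their number have to be estimated.
\end{remark}

Theorem~\ref{thm:main} rests on an inequality for random tensors.

\begin{theorem}\label{thm:key}
Let $(u_t)$ and $(v_t)$ be two independent sequences of IID centered Gaussian vectors in $\R^d$, with arbitrary covariances such that $\E\|u_t\|^2\le1$ and $\E\|v_t\|^2\le1$. For an absolute constant $C$,
\[
\E\dn{\textstyle\sum_{t=1}^Tu_tv_t'}\le CK\log d\,\sqrt{d_*T}.
\]
\end{theorem}

\subsection{Rates for the LSE and lower bounds}

In this subsection and the next, \eqref{eq:model} holds with Gaussian innovations, and \eqref{eq:bound} is not assumed. Let
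\[
\tau=\sup_w\sum_{h\in\mathbb Z}|\mathrm{Corr}(w'z_t,w'z_{t+h})|,
\]
where the supremum is over $w$ with $w'\Gamma w>0$. This measure of serial dependence is unchanged by invertible linear transformations of $x_t$. Fix $\bar R_i\ge R_i$ with $R=\sum_i\bar R_i\ge1$, and let $\mathcal K$ be the set of coefficients with K-ranks at most $\bar R_1,\ldots,\bar R_p$. The minimum of $\rss$ over $\mathcal K$ need not be attained, so we state the result for every fit that is at least as good as the true coefficient.

\begin{theorem}\label{thm:lse}
There is a constant $C$, depending only on $K$, such that the following holds for $T\ge C\tau^2Rd_*$ and $0<\epsilon<1$. With probability at least $1-\epsilon-e^{-d_*}$, every $\bar\Phi\in\mathcal K$ with $\rss(\bar\Phi)\le\rss(\Phi)$ satisfies
\[
\|\bar\Phi-\Phi\|_\Gamma^2\le\frac{CRd_*\Lambda}{\epsilon T}.
\]
\end{theorem}

Let $\mathcal N$ be the class of one-term TenAR(1) coefficients with $\Phi^2=0$. For these models $x_t=e_t+\Phi e_{t-1}$, so $\tau\le3$ and $\psi=1+\|\Phi\|_s$.

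\begin{theorem}\label{thm:lower}
There are absolute constants $c,C$ such that the following holds for $d_*\ge C$ and $T\ge1$, even when $\Sigma$ is known.
\begin{enumerate}
\item[(i)] For any $\lambda_1\ge\cdots\ge\lambda_d>0$ there is a $\Sigma$ with these eigenvalues for which every estimator $\hat\Phi$ satisfies
\[
\sup_{\Phi\in\mathcal N}P\bigl(\|\hat\Phi-\Phi\|_\Gamma^2\ge c\,d_*\Lambda/T\bigr)\ge1/2 .
\]
\item[(ii)] There is a nonsingular $\Sigma$ for which every estimator $\hat\Phi$ satisfies
\[
\sup_{\Phi\in\mathcal N,\ \|\Phi\|_s\le1/2}P\bigl(\|\hat\Phi-\Phi\|_\Gamma^2\ge c\,\tr\Sigma\cdot\min\{1,d_*/T\}\bigr)\ge1/2 .
\]
\end{enumerate}
\end{theorem}

Part (i) shows that, for fixed $K$ and $R$, Theorem~\ref{thm:lse} gives the minimax rate over the covariances with any prescribed spectrum. The relative excess error is of order $d_*^2/(dT)$ for a flat spectrum, and $d_*/T$ when one factor carries a fixed share of the variance. Part (ii) shows that the length required by Theorem~\ref{thm:main} is optimal up to logarithmic factors, since $K\le\log_2d$.

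\subsection{Computational limits}

Theorem~\ref{thm:main} needs a norm bound and has a slower rate than Theorem~\ref{thm:lse}. We give evidence that both features are necessary in polynomial time. Real arithmetic, square roots, comparisons and standard normal draws are counted at unit cost.

Consider an $N\times m^K$ matrix $Z$. Under $P_0$ its rows are IID $N(0,I)$. Under $P_1$, draw independent uniform unit vectors $v_1,\ldots,v_K\in\R^m$, set $v=v_1\otimes\cdots\otimes v_K$, and let the rows be IID $N(0,I-vv')$. Thus $P_1$ plants a product vector in the kernel of $Z$.

\begin{conjecture}\label{conj}
Fix $K\ge2$ and $0<\epsilon<1$, and let $N=\lfloor m^{K(1-\epsilon)}\rfloor$. No polynomial time test of $P_0$ against $P_1$ has both error probabilities tending to zero as $m\to\infty$.
\end{conjecture}

The polynomial time algorithm of \cite{JLV} for finding product vectors in a subspace applies when $N$ is a constant fraction of $m^K$. Further support comes from the low degree calculation of \cite{BKW}, which gives the following.

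\begin{proposition}\label{prop:low}
If $ND^K=o(m^K)$, then $|\E_{P_1}f-\E_{P_0}f|^2=o(1)\,\mathrm{Var}_{P_0}(f)$ uniformly over polynomials $f$ of degree at most $D$.
\end{proposition}

\begin{theorem}\label{thm:hard}
Assume Conjecture~\ref{conj}. Fix $K\ge2$, $0<\epsilon<1$ and a rational $a>0$. Let $d_1=\cdots=d_K$ and $T=\lceil d^a\rceil$. No polynomial time estimator, even one that is given $\Sigma$, satisfies
\[
\E\|\hat\Phi-\Phi\|_\Gamma^2\le\tr\Sigma\cdot d^{1-\epsilon}/T
\]
for all large $d$, all $\Phi\in\mathcal N$ and all nonsingular $\Sigma$. If $a\ge3$, this remains true under the restriction $\|\Phi\|_s\le1/2$.
\end{theorem}

The reduction adapts the use of negatively spiked covariances in sparse regression by \cite{KKMR} and \cite{BDT}. Under the conjecture and without a norm bound, efficient methods need $T\ge d^{1-o(1)}$, essentially as the unrestricted VAR does. With the norm bound, the case $a=3$ rules out a relative excess error of order $(d_*/T)^b$ for any $b>2K/(3K-1)$.

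\section{Selecting the Order and the Number of Terms}\label{sec:select}

In this section \eqref{eq:model} holds, $K$ is fixed, and $p$ is a fixed upper bound on the order. We allow $R_i=0$, so selecting the K-ranks also selects the order.

We first recover the structure of the model from \eqref{eq:sdp}. Let $\mathcal R_k$ be the rearrangement of entries that maps $A_1\otimes\cdots\otimes A_K$ to $\vect(A_k)\vect(\bigotimes_{l\ne k}A_l)'$. Put $\delta=\log d\sqrt{d_*/T}$, and let $\hat R_i$ be the number of singular values of $\mathcal R_1(\hat\Phi^{(i)})$ that exceed $\delta^{1/4}\sqrt d$.

\begin{assumption}\label{as:ident}
For a constant $\eta>0$, we have $\lambda_d\ge\eta\tr\Sigma/d$, and every term in \eqref{eq:model} has squared Frobenius norm at least $\eta d$. For each $i$ and $k$, the Gram matrix of $A_k^{(ir)}/\|A_k^{(ir)}\|_F$, $1\le r\le R_i$, has all its eigenvalues at least $\eta$.
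\end{assumption}

The condition on the size of the terms is Assumption 2 of \cite{LX}. The leading eigenvalues of $\Sigma$ may still be of the same order as $\tr\Sigma$.

\begin{theorem}\label{thm:recover}
Suppose that Assumptions~\ref{as:linear} and \ref{as:ident} and \eqref{eq:bound} hold, with $B$ and $\psi$ bounded, and that $\delta\to0$. Then $\|\hat\Phi-\Phi\|_F^2/d=O_p(\delta)$ and $P(\hat R_i=R_i\text{ for all }i)\to1$. For each $i$ with $R_i\ge1$ and each $k$, the $R_i$ leading left singular vectors of $\mathcal R_k(\hat\Phi^{(i)})$ span a subspace within angle $O_p(\delta^{1/2})$ of the span of the $\vect(A_k^{(ir)})$.
\end{theorem}

In the one-term model, this estimates each $A_k$ up to scale. It is the projection step of \cite{LX}, with \eqref{eq:sdp} in place of the VAR estimator.

We next consider their information criterion. For candidate K-ranks $\tilde R=(\tilde R_1,\ldots,\tilde R_p)$, each at most a fixed $R_{\max}\ge\max\{1,R_1,\ldots,R_p\}$, let $\rss(\tilde R)$ be the infimum of $\rss$ over the candidate model, and put
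\[
\ic(\tilde R)=\frac12\log\frac{\rss(\tilde R)}{dT}+g\sum_i\tilde R_i,\qquad g_*=\frac{d_*\Lambda}{T\tr\Sigma}.
\]
Let $\omega$ be the infimum of $\|\bar\Phi-\Phi\|_\Gamma^2/\tr\Sigma$ over the candidates having $\tilde R_i<R_i$ for some $i$.

\begin{theorem}\label{thm:ic}
Let the innovations be Gaussian, $d_*\to\infty$ and $T/(\tau^2d_*)\to\infty$.
\begin{enumerate}
\item[(i)] If $g\to0$, $g/g_*\to\infty$ and $\omega/g\to\infty$, the minimizer of $\ic$ equals the true K-ranks with probability tending to one.
\item[(ii)] For any sequence of positive spectra there are covariances with these spectra such that, if $\Phi=0$ and $g/g_*\to0$, the criterion overfits with probability tending to one.
\end{enumerate}
\end{theorem}

\begin{remark}
Since $g_*\le d_*/T$, the condition $Tg/d\to\infty$ of \cite{LX} can be replaced by $Tg/d_*\to\infty$ for every $\Sigma$. For modes of equal size, their two specific penalties are $O(\log T/T)$. By part (ii), both can overfit when one factor carries a fixed share of the variance and $d_*/\log T\to\infty$.
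\end{remark}

\section{Conclusion}

Under arbitrary cross-sectional dependence, the length needed to forecast a tensor autoregression is determined by its longest mode. For bounded coefficients, a single convex program attains this length up to logarithms.

Several questions remain. The program \eqref{eq:sdp} is large, and we have not studied its numerical performance. Under Conjecture~\ref{conj}, the best exponent of $d_*/T$ attainable in polynomial time lies between $1/2$ and $2K/(3K-1)$, and its value is open. It would also be useful to replace the independent components of Assumption~\ref{as:linear} by a model with conditional heteroskedasticity.

\appendix

\section{Some Known Inequalities}

We use the following facts.
\begin{itemize}
\item[(F1)] A centered Gaussian $m_1\times m_2$ matrix $G$, with arbitrarily correlated entries, satisfies
\[
\E\|G\|_s^2\le C\log(m_1+m_2)\max\{\|\E GG'\|_s,\|\E G'G\|_s\}.
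\]
This follows by integrating the tail bound in Theorem 4.1.1 of \cite{Tr}.
\item[(F2)] Let $(\xi_a)$ be independent centered variables with bounded sub-Gaussian norms, let $(\tilde\xi_a)$ be an independent copy, and let $(g_a)$ be IID standard normal. For coefficients in any normed space,
\[
\E\Bigl\|\sum_{a\ne b}\xi_a\xi_bM_{ab}\Bigr\|\le C\,\E\Bigl\|\sum_{a\ne b}\xi_a\tilde\xi_bM_{ab}\Bigr\|,\qquad
\E\Bigl\|\sum_a\xi_aM_a\Bigr\|\le C\,\E\Bigl\|\sum_ag_aM_a\Bigr\|.
\]
See Theorem 3.1.1 of \cite{DG} and, after symmetrization, Lemma 4.6 of \cite{LT}.
\item[(F3)] Let $f$ be a polynomial map of degree at most $K$ from $\R^q$ to a Euclidean space. For $0<\epsilon\le1$, the set $\{f(\theta)/\|f(\theta)\|:f(\theta)\ne0\}$ has an $\epsilon$-net of log cardinality at most $C_Kq\log(2/\epsilon)$.

Indeed, the half spaces $\{y:y'f(\theta)>0\}$ have VC dimension at most $C_Kq$ \citep{GJ}. The standard Gaussian measure of the symmetric difference of two of them is the angle between their normals divided by $\pi$. The claim follows from the covering bound for VC classes \citep[Theorem 8.3.18]{V}.
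\end{itemize}
We also use the Hanson--Wright inequality and the tail form of Dudley's inequality \citep[Theorems 6.2.1 and 8.1.6]{V}.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:norm}}

Fix a cut. Rescaling and concatenating representations give homogeneity and the triangle inequality. The constraints \eqref{eq:four} are invariant under transposition. Writing $M=\sum_l(P_l\otimes I)(I\otimes Q_l)$ as a block row times a block column gives $\|M\|_s\le b$.

If $N=\sum_h\tilde P_h\otimes\tilde Q_h$ satisfies \eqref{eq:four} with $\tilde b$, then $MN=\sum_{l,h}P_l\tilde P_h\otimes Q_l\tilde Q_h$. We have $\sum_{l,h}P_l\tilde P_h\tilde P_h'P_l'\preceq b\tilde bI$, and the other three sums are bounded in the same way. This proves (i). For (ii), use a single term with $\|P\|_s=\|Q\|_s$, and use (i) for the reverse inequality.

For (iii), stack $\vect(P_l)$ and $\vect(Q_l)$ into a vector $w_l$. Then $\sum_lw_lw_l'$ ranges over all positive semidefinite matrices of order $D_j^2+\bar D_j^2\le d^2$. Its off-diagonal block is a rearrangement of $M$, and the four sums in \eqref{eq:four} are linear in its diagonal blocks. \qed

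\subsection{Proof of Theorem~\ref{thm:key}}

Call a positive definite matrix of trace at most one a \emph{weight}. For a centered random vector $u\in\R^d$, with reshaping $U$ at cut $j$, define
\begin{align*}
\alpha_j(u)&=\inf_\rho\|\E U'\rho^{-1}U\|_s=\inf_\rho\sup_\sigma\E\,u'(\rho^{-1}\otimes\sigma)u,\\
\beta_j(u)&=\inf_\sigma\|\E U\sigma^{-1}U'\|_s=\inf_\sigma\sup_\rho\E\,u'(\rho\otimes\sigma^{-1})u.
\end{align*}
Here $\rho$ and $\sigma$ range over weights of orders $D_j$ and $\bar D_j$. Lemma~\ref{lem:cut} controls $\sum_tu_tv_t'$ when one factor has small $\alpha_j$ and the other has small $\beta_j$. Lemmas~\ref{lem:split} and \ref{lem:move} will reduce the general case to this one.

\begin{lemma}\label{lem:cut}
In the setting of Theorem~\ref{thm:key}, suppose that $\alpha_j(u_1)\le\mu$ and $\beta_j(v_1)\le\mu$ for some $j$ and some $1\le\mu\le d$. Then
\[
\E\dn{\textstyle\sum_tu_tv_t'}=\E\dn{\textstyle\sum_tv_tu_t'}\le C\log d\,\sqrt{\mu T}.
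\]
\end{lemma}

\begin{proof}
Proposition~\ref{prop:norm}(i) gives the equality, and also $\dn{uv'}\le\|u\|\|v\|$. The expectation is therefore at most $T$, and we may assume $T\ge\mu$.

Choose a weight $\rho_0$ with $\E U_1'\rho_0^{-1}U_1\preceq2\mu I$, and put $\rho=\rho_0+\E U_1U_1'$. Likewise choose a weight $\sigma_0$ with $\E V_1\sigma_0^{-1}V_1'\preceq2\mu I$, and put $\sigma=\sigma_0+\E V_1'V_1$. Both $\rho$ and $\sigma$ have trace at most $2$. The matrices $\tilde U_t=\rho^{-1/2}U_t$ and $\tilde V_t=V_t\sigma^{-1/2}$ satisfy
\begin{equation}\label{eq:var}
\E\tilde U_t\tilde U_t'\preceq I,\qquad\E\tilde U_t'\tilde U_t\preceq2\mu I,\qquad
\E\tilde V_t'\tilde V_t\preceq I,\qquad\E\tilde V_t\tilde V_t'\preceq2\mu I .
\end{equation}
Let $M=\sum_lP_l\otimes Q_l$ satisfy \eqref{eq:four} at cut $j$ with $b=1$. Then
\[
\sum_tu_t'Mv_t=\sum_{l,t}\tr(U_t'P_lV_tQ_l')
=\sum_l\Bigl\langle\rho^{1/2}P_l,\ \sum_t\tilde U_t(Q_l\sigma^{1/2})\tilde V_t'\Bigr\rangle .
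\]
By \eqref{eq:four}, $\sum_l\|\rho^{1/2}P_l\|_F^2\le\tr\rho\le2$ and $\sum_l\|Q_l\sigma^{1/2}\|_F^2\le\tr\sigma\le2$. Hence
\[
\dn{\textstyle\sum_tu_tv_t'}\le2\|G\|_s,\qquad G=\sum_t\tilde U_t\otimes\tilde V_t .
\]
Given $(v_t)$, the matrix $G$ is Gaussian. By (F1) and \eqref{eq:var},
\[
\E\|G\|_s^2\le C\log d\,\Bigl(\E\Bigl\|\sum_t\tilde V_t\tilde V_t'\Bigr\|_s+\mu\,\E\Bigl\|\sum_t\tilde V_t'\tilde V_t\Bigr\|_s\Bigr).
\]
The first expectation is at most $T\,\E\|\tilde V_1\|_s^2\le CT\mu\log d$, by (F1).

For the second, divide the time points into at most $2T/\mu$ groups of size at most $\lceil\mu\rceil$. Stacking the $\tilde V_t$ of one group vertically gives a Gaussian matrix $S$ with at most $d^2$ rows, such that $\E S'S\preceq2\mu I$ and $\E SS'\preceq2\mu I$. By (F1), $\E\|S'S\|_s\le C\mu\log d$. Summing over the groups bounds the second expectation by $CT\log d$. Thus $\E\|G\|_s^2\le C\mu T\log^2d$.
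\end{proof}

\begin{lemma}\label{lem:split}
Let $u$ be centered with $\E\|u\|^2\le1$. For every cut $j$ and $\theta>0$ there is a decomposition $u=u^-+u^+$ into nonrandom linear images of $u$ such that $\|u^\pm\|\le\|u\|$, $\alpha_j(u^-)\le\theta$ and $\beta_j(u^+)\le1/\theta$.
\end{lemma}

\begin{proof}
Put $\rho=\E UU'+I/D_j$ and $\sigma=\E U'U+I/\bar D_j$, so that $\rho/2$ and $\sigma/2$ are weights. The matrix
\[
Y=\int_0^\infty e^{-s\theta\rho}\,U\,e^{-s\sigma}\,ds
\]
solves $\theta\rho Y+Y\sigma=U$. Set $U^-=\theta\rho Y$ and $U^+=Y\sigma$. In the eigenbases of $\rho$ and $\sigma$, both are obtained by multiplying the entries of $U$ by numbers in $[0,1]$. Hence $\|u^\pm\|\le\|u\|$.

Since $\int_0^\infty\theta\rho\,e^{-2s\theta\rho}ds=I/2$, the Cauchy--Schwarz inequality gives, for a unit vector $w$,
\[
\|\rho^{-1/2}U^-w\|^2=\theta\,\Bigl\|\int_0^\infty(\theta\rho)^{1/2}e^{-s\theta\rho}\,Ue^{-s\sigma}w\,ds\Bigr\|^2\le\frac\theta2\int_0^\infty\|Ue^{-s\sigma}w\|^2ds .
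\]
As $\E U'U\preceq\sigma$, the expectation of the right side is at most $\theta/4$. Using the weight $\rho/2$ gives $\alpha_j(u^-)\le\theta/2$. In the same way,
\[
\E\|\sigma^{-1/2}(U^+)'w\|^2\le\frac12\int_0^\infty\E\|U'e^{-s\theta\rho}w\|^2ds\le\frac1{4\theta},
\]
so $\beta_j(u^+)\le1/(2\theta)$.
\end{proof}

\begin{lemma}\label{lem:move}
For $1\le j\le K-2$, we have $\alpha_{j+1}(u)\le d_{j+1}^2\alpha_j(u)$ and $\beta_{j+1}(u)\le\beta_j(u)$.
\end{lemma}

\begin{proof}
Let $n=d_{j+1}$ and write $\R^d=\R^{D_j}\otimes\R^n\otimes\R^{\bar D_{j+1}}$. If $\rho$ and $\sigma$ are weights on the two outer factors, then
\[
(\rho\otimes I/n)^{-1}\otimes\sigma=n^2\,\rho^{-1}\otimes(I/n\otimes\sigma).
\]
This gives the first inequality.

Now let $\rho$ be a weight on the first two factors and $\sigma$ a weight on the last two. Let $\rho_0$ and $\sigma_0$ be their partial traces over the middle factor, which are again weights. The second inequality follows from
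\begin{equation}\label{eq:ssa}
\rho\otimes\sigma_0^{-1}\preceq\rho_0\otimes\sigma^{-1}
\end{equation}
by taking expected quadratic forms in $u$, then the supremum over $\rho$, and then the infimum over $\sigma$. Inequality \eqref{eq:ssa} is due to \cite{LKH}, and we include a short proof.

Put $F=\rho^{1/2}(\rho_0^{-1/2}\otimes I_n)$ and $G=(I_n\otimes\sigma_0^{-1/2})\sigma^{1/2}$. Then \eqref{eq:ssa} says that
\[
(\rho^{1/2}\otimes\sigma_0^{-1/2})(\rho_0^{-1/2}\otimes\sigma^{1/2})=(F\otimes I)(I\otimes G)
\]
has spectral norm at most one. Let $F_{ik}$ and $G_{kl}$ be the blocks of $F$ and $G$ indexed by the middle factor. The partial traces of $F'F$ and $GG'$ are identity matrices, so $\sum_{i,k}F_{ik}'F_{ik}=I$ and $\sum_{k,l}G_{kl}G_{kl}'=I$. For vectors $y=(y_i)$ and $w=(w_l)$ partitioned in the same way,
\begin{align*}
y'(F\otimes I)(I\otimes G)w&=\sum_{i,k,l}\bigl\langle(I\otimes G_{kl}')y_i,\ (F_{ik}\otimes I)w_l\bigr\rangle\\
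&\le\Bigl(\sum_{i,k,l}\|(I\otimes G_{kl}')y_i\|^2\Bigr)^{1/2}\Bigl(\sum_{i,k,l}\|(F_{ik}\otimes I)w_l\|^2\Bigr)^{1/2}=\|y\|\|w\|.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
We suppress the time index. For $1\le j\le K-2$, let $u=u_j^-+u_j^+$ be the decomposition of Lemma~\ref{lem:split} at cut $j$ with $\theta=1/d_*$. At the two ends put
\[
u_0^-=u,\quad u_0^+=0,\qquad u_{K-1}^-=0,\quad u_{K-1}^+=u .
\]
The weights $I/d_1$ and $I/d_K$ show that $\alpha_1(u)\le d_1$ and $\beta_{K-1}(u)\le d_K$. Together with Lemmas~\ref{lem:split} and \ref{lem:move}, this gives
\begin{equation}\label{eq:pieces}
\max\bigl\{\alpha_j(u_{j-1}^-),\ \alpha_j(u_j^-),\ \beta_j(u_{j-1}^+),\ \beta_j(u_j^+)\bigr\}\le d_*,\qquad1\le j\le K-1 .
\end{equation}
Decompose $v$ in the same manner, using its own covariance. Since $u_{j-1}^--u_j^-=u_j^+-u_{j-1}^+$, and likewise for $v$,
\begin{align*}
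uv'&=\sum_{j=1}^{K-1}\bigl\{u_{j-1}^-(v_{j-1}^-)'-u_j^-(v_j^-)'\bigr\}\\
&=\sum_{j=1}^{K-1}\bigl\{(u_j^+-u_{j-1}^+)(v_{j-1}^-)'+u_j^-(v_j^+-v_{j-1}^+)'\bigr\}.
\end{align*}
The last line expands into $4(K-1)$ outer products. In each of them the two factors are independent Gaussian vectors with second moments at most one. By \eqref{eq:pieces}, one factor has $\alpha_j\le d_*$ and the other has $\beta_j\le d_*$, for the same $j$. Sum over $t$ and apply Lemma~\ref{lem:cut} to each product.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For $\Psi_h\ne0$, put $F_h=\Psi_h\Sigma^{1/2}/(\|\Psi_h\|_s\sqrt{\tr\Sigma})$, so that $\|F_h\|_F\le1$. Let $F$ and $\tilde F$ be any two of these matrices. We first show that, for independent standard Gaussian vectors $g_t$ and $\tilde g_t$,
\begin{equation}\label{eq:gauss}
\E\dn{\textstyle\sum_tFg_t\tilde g_t'\tilde F'}\le CK\log d\,\sqrt{\nu T}.
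\end{equation}
If $\nu=d_*$, this is Theorem~\ref{thm:key}. Otherwise, let $r$ attain the minimum in \eqref{eq:nu} and let the cut $j$ attain $\gamma$. There are vectors $w_l$ with $\sum_{l\le r}\|w_l\|^2\le1$ and
\[
FF'\preceq\sum_{l\le r}w_lw_l'+\frac{\lambda_{r+1}}{\tr\Sigma}I .
\]
The weight $\rho=(\sum_lW_lW_l'+I/D_j)/2$ satisfies $W_l'\rho^{-1}W_l\preceq2I$ and $\tr\rho^{-1}\le2D_j^2\le2\gamma d$. Hence
\[
\alpha_j(Fg_1)\le2r+2\gamma d\lambda_{r+1}/\tr\Sigma=2\nu .
\]
Similarly $\beta_j(\tilde F\tilde g_1)\le2\nu$. Since $2\nu\le d$, Lemma~\ref{lem:cut} gives \eqref{eq:gauss}.

Next we claim that, for any integers $a$ and $b$,
\begin{equation}\label{eq:chaos}
\E\dn{\textstyle\sum_tF(\xi_{t-a}\xi_{t-b}'-\E\xi_{t-a}\xi_{t-b}')\tilde F'}\le CK\log d\,\sqrt{\nu T}.
\end{equation}
The sum is a matrix valued quadratic form in the entries of the $\xi_t$. Its diagonal part vanishes unless $a=b$. In that case it equals $\sum_if_i\tilde f_i'\sum_t(\xi_{t-a,i}^2-1)$, where $f_i$ and $\tilde f_i$ are the columns of $F$ and $\tilde F$. Its expected dual norm is at most $C\sqrt T\sum_i\|f_i\|\|\tilde f_i\|\le C\sqrt T$.

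By (F2), we may decouple the off-diagonal part and replace both sequences by Gaussian ones. The result is the sum in \eqref{eq:gauss}, with its diagonal part removed if $a=b$. That diagonal part is again at most $C\sqrt T$ in expected dual norm. This proves \eqref{eq:chaos}.

For $0\le i,l\le p$, let $G_{il}=T^{-1}\sum_t(x_{t-i}x_{t-l}'-\E x_{t-i}x_{t-l}')$. Substituting the moving average representation and summing \eqref{eq:chaos} gives
\[
\E\dn{G_{il}}\le C\psi^2\tr\Sigma\cdot K\log d\,\sqrt{\nu/T}.
\]
For $\bar\Phi\in\mathcal C_B$, put $\Theta_0=I$ and $\Theta_i=-\bar\Phi^{(i)}$. By Proposition~\ref{prop:norm}(i),
\[
\bigl|T^{-1}\rss(\bar\Phi)-L(\bar\Phi)\bigr|=\Bigl|\sum_{i,l}\langle\Theta_i'\Theta_l,G_{il}\rangle\Bigr|\le(1+B)^2\sum_{i,l}\dn{G_{il}} .
\]
The right side does not depend on $\bar\Phi$. Since $\hat\Phi$ minimizes $\rss$ over $\mathcal C_B$, the difference $L(\hat\Phi)-\min_{\mathcal C_B}L$ is at most twice the right side. Taking expectations proves the bound. Under \eqref{eq:model} and \eqref{eq:bound}, the true $\Phi$ belongs to $\mathcal C_B$ and minimizes $L$. \qed

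\subsection{Proof of Theorem~\ref{thm:lse}}

Constants in this proof depend on $K$. Every row of a Kronecker product is a Kronecker product of rows. Let $\mathcal W$ be the set of sums of four rows of members of $\mathcal K$. It lies in the image of a polynomial map of degree $K$ in at most $4Ks$ variables, where $s=Rd_*$. By (F3), its unit sphere for $\|\cdot\|_\Gamma$ has $2^{-l}$-nets of log cardinality at most $Cs(l+1)$, for $l\ge0$.

\emph{The design.} For row vectors $a$ and $b$, put $H(a,b)=T^{-1}\sum_t(az_t)(bz_t)-a\Gamma b'$. The covariance of $(az_t)_{t\le T}$ has spectral norm at most $\tau\|a\|_\Gamma^2$. By the Hanson--Wright inequality and polarization,
\[
|H(a,b)|\le C\tau\|a\|_\Gamma\|b\|_\Gamma\bigl(\sqrt{y/T}+y/T\bigr)
\]
with probability at least $1-4e^{-y}$. If $w_l$ is the nearest point of the $l$th net to a unit vector $w\in\mathcal W$, then
\[
H(w,w)=H(w_0,w_0)+\sum_{l\ge1}H(w_l-w_{l-1},\,w_l+w_{l-1}).
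\]
Take a union bound at level $l$, with $y$ a large multiple of $s(l+1)$. On an event $\Omega$ of probability at least $1-e^{-d_*}$, this gives $|H(w,w)|\le C\tau(\sqrt{s/T}+s/T)\le1/2$ for all such $w$. Adding over rows, on $\Omega$ every matrix $\Delta$ with rows in $\mathcal W$ satisfies
\begin{equation}\label{eq:rip}
\tfrac12T\|\Delta\|_\Gamma^2\le\sum_t\|\Delta z_t\|^2\le\tfrac32T\|\Delta\|_\Gamma^2 .
\end{equation}

\emph{The noise.} Let $\varepsilon_t$ be a fixed linear image of $e_t$ with covariance at most $\lambda I$. For fixed $\Delta$ and real $\theta$, successive conditioning gives
\[
\E\exp\Bigl(\theta\sum_t\varepsilon_t'\Delta z_t-\frac{\theta^2\lambda}2\sum_t\|\Delta z_t\|^2\Bigr)\le1 .
\]
If the rows of $\Delta$ lie in $\mathcal W$, it follows from \eqref{eq:rip} that $1_\Omega\sum_t\varepsilon_t'\Delta z_t$ has sub-Gaussian norm at most $C\sqrt{\lambda T}\|\Delta\|_\Gamma$. Let $\Delta$ range over the cone $\mathcal K-\mathcal K$, or over one fixed row of this cone. The increments of this process are covered by the same bound. Dudley's inequality and (F3) therefore give
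\begin{equation}\label{eq:dudley}
\E\sup_{\|\Delta\|_\Gamma=1}1_\Omega\Bigl(\sum_t\varepsilon_t'\Delta z_t\Bigr)^2\le C\lambda Tq,
\end{equation}
with $q=Rd_*^2$ for the whole matrix and $q=Rd_*$ for one row.

Let $\Pi$ project onto the $d_*$ leading eigenvectors of $\Sigma$. Apply \eqref{eq:dudley} to $(I-\Pi)e_t$ and the whole matrix, with $\lambda=\lambda_{d_*+1}\le\Lambda/d_*$. Apply it also to each entry of $\Pi e_t$ and the corresponding row. The variances of these entries add up to $\Lambda$, and we combine the rows by the Cauchy--Schwarz inequality. We obtain a random variable $J\ge0$ with $\E J^2\le CTRd_*\Lambda$ such that, on $\Omega$, $|\sum_te_t'\Delta z_t|\le J\|\Delta\|_\Gamma$ for all $\Delta\in\mathcal K-\mathcal K$. Thus, on $\Omega$,
\begin{equation}\label{eq:basic}
\rss(\bar\Phi)-\rss(\Phi)\ge\tfrac12T\|\bar\Phi-\Phi\|_\Gamma^2-2J\|\bar\Phi-\Phi\|_\Gamma\qquad\text{for all }\bar\Phi\in\mathcal K .
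\end{equation}
If the left side is not positive, then $\|\bar\Phi-\Phi\|_\Gamma\le4J/T$. Markov's inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{lemma}\label{lem:bayes}
Let $w_i\sim N(0,I_N/T)$, $g_t\sim N(0,I_N)$ and $\varepsilon_{it}\sim N(0,1)$ be independent, for $1\le i\le q$ and $1\le t\le T+1$. Let $\hat w_i$ be any randomized estimators based on the $g_t$ and the responses $w_i'g_t+\varepsilon_{it}$. For any positive numbers $a_i$,
\[
P\Bigl(\sum_ia_i\|\hat w_i-w_i\|^2\le\frac N{8T}\sum_ia_i\Bigr)\le\frac CN .
\]
\end{lemma}

\begin{proof}
Normalize $\sum_ia_i=1$. Given the data, the $w_i$ are independent Gaussian vectors with covariance $V=(TI+\sum_tg_tg_t')^{-1}\preceq I/T$. Outside an event of probability $4/N$ we have $\sum_t\|g_t\|^2\le3TN$, and then $\tr V\ge N^2/\tr V^{-1}\ge N/(4T)$.

By Anderson's inequality, the conditional probability in question is largest when each $\hat w_i$ is the posterior mean. The weighted sum then has conditional mean $\tr V$ and variance at most $2N/T^2$. Chebyshev's inequality bounds the probability by $128/N$.
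\end{proof}

Let $m=\lfloor d_*/2\rfloor$, and fix one fiber of the tensor along its longest mode. Call its first $m$ entries the responses and its next $m$ entries the regressors. Take $\Sigma$ diagonal, with $\lambda_1,\ldots,\lambda_m$ at the responses. Let all entries other than the responses be white noise, and let $g_t\in\R^m$ be the standardized regressors. Let response $i$ at time $t$ equal $\sqrt{\lambda_i}(w_i'g_{t-1}+\varepsilon_{it})$.

The coefficient of this model is a Kronecker product whose factors in the other modes are coordinate projections, and its square is zero. It therefore belongs to $\mathcal N$. At each time the regressors are independent of the other entries. Hence $\|\hat\Phi-\Phi\|_\Gamma^2\ge\sum_{i\le m}\lambda_i\|\hat w_i-w_i\|^2$, where $\hat w_i$ is the corresponding rescaled part of row $i$ of $\hat\Phi$. Draw the $w_i$ as in Lemma~\ref{lem:bayes}, with $N=q=m$. Since $m\ge d_*/3$ and $\sum_{i\le m}\lambda_i\ge\Lambda/3$, part (i) follows.

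For (ii), put the innovation variances of the responses and regressors equal to $1$ and all others equal to $1/d$. Then $\tr\Sigma\le3m$. An estimator may ignore extra observations, so we may replace $T$ by $\bar T=\max(T,36m)$. The nonzero block of $\Phi$ is an $m\times m$ matrix with IID $N(0,1/\bar T)$ entries. Its spectral norm is at most $3\sqrt{m/\bar T}\le1/2$ with probability at least $1-2e^{-m/2}$. By Lemma~\ref{lem:bayes}, the error exceeds $m^2/(8\bar T)$ with probability at least $1-C/m$. For large $m$, both events hold with probability more than $1/2$, which proves (ii). \qed

\subsection{Proofs of Proposition~\ref{prop:low} and Theorem~\ref{thm:hard}}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
For $0\le\theta<1$, let $\ell_v$ be the likelihood ratio, relative to $P_0$, of $N$ rows with covariance $I-\theta vv'$. A Gaussian integral gives $\E_{P_0}\ell_v\ell_{\tilde v}=\{1-\theta^2(v'\tilde v)^2\}^{-N/2}$. The Hermite component of $\ell_v$ of degree $2j$ is proportional to $\theta^j$, and the odd components vanish. Letting $\theta\uparrow1$, we obtain
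\[
\frac{|\E_{P_1}f-\E_{P_0}f|^2}{\mathrm{Var}_{P_0}(f)}\le\sum_{1\le j\le D/2}c_j\,\E(v'\tilde v)^{2j}.
\]
Here $\tilde v$ is an independent copy of $v$, and $c_j\le N^j$ is the coefficient of $y^j$ in $(1-y)^{-N/2}$. For $2j\le D$, we have $\E(v_k'\tilde v_k)^{2j}\le(2j-1)!!/m^j\le(D/m)^j$. The sum is thus at most $\sum_{j\ge1}(ND^K/m^K)^j=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose that such an estimator exists. Put $m=d_*-1$, $N=\lfloor m^{K(1-\epsilon/2)}\rfloor$ and $\kappa=(Nm^K)^{-1/2}$. Given $Z$, let $w$ be its first column divided by $\sqrt T$, and let $Z_0$ be $Z$ with its first column set to zero. Using fresh standard Gaussian variables $g_t\in\R^N$, $\zeta_t\in\R^{m^K}$ and $\varepsilon_t\in\R$, generate
\[
s_t=\kappa(Z_0'g_t+\zeta_t/d),\qquad y_t=w'g_{t-1}+\varepsilon_t .
\]
For $0\le t\le T$, form $x_t$ by placing $s_t$ in the subarray $\{1,\ldots,m\}^K$, $y_t$ in the entry $(d_*,\ldots,d_*)$, and independent $N(0,1/d)$ variables elsewhere. Let $\Sigma$ be block diagonal, with corresponding blocks $\kappa^2(Z_0'Z_0+I/d^2)$, $1$ and $I/d$. It is nonsingular, and $\tr\Sigma\le4$ with probability tending to one.

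Run the estimator. Let $\hat\phi$ collect its coefficients of $s_{t-1}$ in the equation for $y_t$, and put $\hat w=\kappa Z_0\hat\phi$. Declare $P_1$ if $\|\hat w-w\|^2\le N/(8T)$.

Under $P_0$, the vector $w\sim N(0,I/T)$ is independent of $Z_0$. By Lemma~\ref{lem:bayes}, the test errs with probability $O(1/N)$.

Under $P_1$, let $v_\circ$ be the first entry of $v$, so that $v_\circ^{-2}=O_p(d)$. Since $Zv=0$, we have $w=Z_0b$ for the product vector $b=-v/(v_\circ\sqrt T)$. Therefore
\[
y_t=(b/\kappa)'s_{t-1}-b'\zeta_{t-1}/d+\varepsilon_t .
\]
Condition on $(Z,v)$. Without the middle term, the data would follow a TenAR(1) model with innovation covariance $\Sigma$ and a coefficient $\Phi\in\mathcal N$ of norm $\|b\|/\kappa$. The Kullback--Leibler divergence between the two laws is at most $(T+1)\|b\|^2/(2d^2)=O_p(1/d)$, so their total variation distance is $o_p(1)$.

In the TenAR model, $s_t$ is independent of the other entries of $x_t$. Hence
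\[
\|\hat w-w\|^2=\|\kappa Z_0(\hat\phi-b/\kappa)\|^2\le\|\hat\Phi-\Phi\|_\Gamma^2 .
\]
By Markov's inequality, the test errs with probability at most $32d^{1-\epsilon}/N+o(1)=o(1)$. This contradicts the conjecture. Finally, if $a\ge3$, then $\|\Phi\|_s^2=Nm^K/(v_\circ^2T)=o_p(1)$. The guarantee is then needed only for $\|\Phi\|_s\le1/2$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:recover} and \ref{thm:ic}}

\begin{proof}[Proof of Theorem~\ref{thm:recover}]
The autoregressive polynomial has spectral norm at most $1+B$ on the unit circle. Hence $2\pi$ times the spectral density of $x_t$ is at least $\lambda_d(1+B)^{-2}I$, and the same lower bound holds for $\Gamma$. Theorem~\ref{thm:main} and Assumption~\ref{as:ident} now give $\|\hat\Phi-\Phi\|_F^2=O_p(d\delta)$.

For $R_i\ge1$, write $\mathcal R_k(\Phi^{(i)})=\mathbb A S\mathbb B'$. Here $\mathbb A$ and $\mathbb B$ have $R_i$ unit columns, and $S$ is diagonal with entries at least $\sqrt{\eta d}$. By assumption $\mathbb A'\mathbb A\succeq\eta I$. The matrix $\mathbb B'\mathbb B$ is the Hadamard product of the Gram matrices of the other modes. These have unit diagonals, so Schur's product theorem gives $\mathbb B'\mathbb B\succeq\eta I$. Thus $\mathcal R_k(\Phi^{(i)})$ has exactly $R_i$ nonzero singular values, all at least $\eta^{3/2}\sqrt d$.

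Rearrangement preserves the Frobenius norm, so $\|\mathcal R_k(\hat\Phi^{(i)}-\Phi^{(i)})\|_s=O_p(\sqrt{d\delta})$ for every $i$. The remaining claims follow from Weyl's inequality and Wedin's $\sin\Theta$ theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ic}]
Apply \eqref{eq:basic} to the largest candidate model. We have $J^2=O_p(T^2g_*\tr\Sigma)$, $g_*\to0$ and $\rss(\Phi)=T\tr\Sigma\,\{1+o_p(1)\}$. The true K-ranks give a residual sum of squares of at most $\rss(\Phi)$, while every candidate gives at least $\rss(\Phi)-2J^2/T$. The criterion of a candidate that strictly contains the true model therefore exceeds that of the true model by at least $g-O_p(g_*)$.

Now suppose that $\tilde R_i<R_i$ for some $i$. Since $\omega/g_*\to\infty$, \eqref{eq:basic} gives $\rss(\tilde R)\ge\rss(\Phi)+T\omega\tr\Sigma/4$ with probability tending to one. The difference of the criteria is then at least $\frac12\log(1+\omega/5)-g\sum_iR_i>0$. There are finitely many candidates, so (i) follows.

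For (ii), take $\Sigma$ from the proof of Theorem~\ref{thm:lower}(i). Regressing the $m$ responses on the $m$ lagged regressors is a one-term fit. When $\Phi=0$, it reduces the residual sum of squares by $\sum_{i\le m}\lambda_i\chi_i$, where the $\chi_i$ are independent chi-squared variables with $m$ degrees of freedom. This reduction is at least $\{1-o_p(1)\}d_*\Lambda/9$. With probability tending to one, adding this term changes the criterion by at most $g-g_*/20<0$.
\end{proof}

\end{document}
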